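# Transfer Functions with at Most One Local Maximum over a Hyperplane: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability analysis of discrete time recurrent neural networks leads to the maximization of $f(x)=\sum c_i\phi(x_i)$ over a hyperplane $l^Tx=b$. Barabanov and Singh gave five assumptions on $\phi$ as a sufficient condition for at most one point of local maximum. We find all non-affine $C^1$ functions with $\phi'>0$ for which this conclusion holds in every dimension whenever $c$ is not parallel to $l$. The criterion consists of a shape condition and explicit conditions on $\phi'/\phi''$. Uniqueness in dimensions two and three already implies it. The class contains unbounded and non-odd functions. Its limits, such as ReLU and the saturation function, give at most one strict local maximum. In every codimension $m\ge2$, a smooth bounded member of the class gives infinitely many strict local maxima.

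## 1. Introduction and Problem Setting

This paper determines the transfer functions $\phi$ for which
$$f(x)=\sum_{i=1}^n c_i\phi(x_i),\qquad c_i\ne0,\quad n\ge2,$$
has at most one point of local maximum on a hyperplane $P=\{x:l^Tx=b\}$. By a *transfer function* we mean a non-affine $\phi\in C^1(\mathbb R)$ with $\phi'>0$. Local maxima need not be strict unless this is stated.

The question comes from the stability theory of recurrent neural networks such as
$$y_{k+1}=W\phi(y_k).$$
The $NL_q$ criterion [10] and the criteria of absolute stability [3] use only coarse information about $\phi$, such as sector and slope bounds. The method of reduction of the dissipativity domain [4] uses the function itself. It encloses the trajectories in a shrinking sequence of polytopes, and each new polytope is found by maximizing functions of the form $f$ over the previous one. A local search on a facet therefore raises the question of how many local maxima $f$ has on a hyperplane.

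Barabanov and Singh [1, Theorem 10.1] obtained the answer "at most one" under five assumptions. The first requires $\phi$ to be $C^2$, odd, bounded and S-shaped. The other four are inequalities for the inverse of $\phi'$. They checked these for $\tanh$ and $\arctan$. The sequel [2] shows that on planes of lower dimension the number of local maxima can exceed the codimension. We know of no converse to their theorem.

The statement needs one proviso. By concavity, every point $(r,r,r)$ with $r>0$ is a point of local maximum of
$$\tanh x_1+\tanh x_2-2\tanh x_3\quad\text{on}\quad x_1+x_2-2x_3=0 .$$
Here $c$ is parallel to $l$. We accordingly say that $\phi$ has **property $U_n$** if, in dimension $n$, the function $f$ has at most one point of local maximum on $P$ for all $c,l,b$ with $c$ not parallel to $l$.

**Problem Setting.** Which transfer functions have property $U_n$ for every $n$?

Theorem 7.1 gives the complete answer. It goes beyond [1] in three ways.

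* The conditions are necessary as well as sufficient, and they follow from $U_2$ and $U_3$ alone. Symmetry and higher smoothness are not assumed. For example, a bounded transfer function with these two properties must be odd after a translation of its graph, and $C^4$ away from its center.
* Boundedness and Assumption 5 of [1] are dropped. The class also contains convex functions such as softplus, and inverse S-shaped functions such as $\sinh$.
* For functions in the class, the problems with more than one local maximum are identified exactly. Outside those problems, the gap between the necessary and the sufficient test in [1, Corollary 6.1] is closed.

Several ideas come from [1]: the parametrization of critical points by the multiplier, the division into main and side orthants, and the functions $g_j$ and $R_j$ below. Our Conditions 2–4 are local forms of Assumptions 2–4 there (Remark 7.1). Counting sign changes and using Hankel determinants are standard in the theory of total positivity [5]. Analogous uniqueness and second order results for the trust region subproblem are due to Martínez [6] and to Wang and Xia [11].

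Section 2 lists the conditions, and Section 3 locates the points of local maximum. Sections 4 and 5 prove sufficiency, and Section 6 proves necessity. The main result is in Section 7. Section 8 gives examples, and Section 9 shows that three natural extensions fail.

## 2. Conditions on the Transfer Function

We distinguish two shapes of transfer function.

* **Type (a):** $\phi'$ is strictly monotone on $I=\mathbb R$.
* **Type (b):** after a translation of its graph, $\phi$ is odd and $\phi'$ is strictly monotone on $I=(0,\infty)$.

Property $U_n$ is unchanged when $\phi(x)$ is replaced by $A\phi(\alpha x+\beta)+B$ with $A\alpha>0$. So we take functions of type (b) to be odd, and we normalize $\phi'(0)=1$.

*Condition 1.* The function $\phi$ is of type (a) or (b), it is $C^4$ on $I$, and $\phi''\ne0$ on $I$. We then put $w=|\phi'/\phi''|$ on $I$.

*Condition 2.* $w''>0$ on $I$.

*Condition 3.* $(ww')'=G(w')$ on $I$, where $G$ is a strictly convex function.

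*Condition 4.* If $\phi$ is of type (b), then $w(x)/x$ is nonincreasing on $I$.

A transfer function satisfying Conditions 1–4 is called *admissible*.

**Notation.** For $\phi$ of either type, choose $\varepsilon=\pm1$ so that $V=-\varepsilon\ln\phi'$ increases on $I$. Let $J=V(I)$, an open interval, and let $u:J\to I$ be the inverse of $V$. For type (b), $V$ is even and we set $u(0)=0$. Where the derivatives exist, put
$$v=u',\qquad p=v'/v .$$

Under Condition 1 we have $V'=1/w$. Hence, at $x=u(s)$,
$$v=w,\qquad p=w',\qquad p'=ww'' .$$
Conditions 2 and 3 therefore say that
$$p'>0,\qquad p'+p^2=G(p)\quad\text{with $G$ strictly convex.}\tag{1}$$

For type (b), Condition 4 says that $u/v$ is nondecreasing, or equivalently that $\ln u$ is concave. It makes $xV'(x)$ nondecreasing, so $J=(0,\infty)$. Together with Condition 2 it makes $u/v$ *strictly* increasing. Indeed, $xw'-w$ is nonpositive and has derivative $xw''>0$, so it is negative.

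## 3. Possible Locations of Points of Local Maxima

In this section we use only that $\phi$ is of type (a) or (b), and that $u$ has a continuous positive derivative on $J$.

Suppose that $f$ has a critical point on $P$. There $c_i\phi'(x_i)=\lambda l_i$, so all $l_i$ are nonzero and the ratios $c_i/l_i$ have a common sign. Replacing $(l,b)$ by $(-l,-b)$ if necessary, write $c_i/l_i=\varepsilon e^{\varepsilon a_i}$. Let $\theta_i=\operatorname{sign}l_i$, and replace $x_i$ by $\theta_ix_i$ and $l_i$ by $|l_i|$. The problem takes the *normal form*
$$f=\sum f_i(x_i),\qquad f_i'(x)=l_i\,h\big(V(\theta_ix)-a_i\big),\qquad l_i>0,\tag{2}$$
where $h(t)=\varepsilon e^{-\varepsilon t}$ is strictly decreasing.

Every choice of $l_i>0$, $a_i$, $\theta_i$ and $b$ arises in this way. The original vectors $c$ and $l$ are parallel exactly when all $a_i$ are equal. We use the normal form throughout Sections 3–5.

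A point $x\in P$ is critical if and only if the numbers $V(\theta_ix_i)-a_i$ have a common value $t$, which we call its *level*. Then
$$x_i=\sigma_iu(t+a_i).$$
For type (a), $\sigma_i=\theta_i$. For type (b), $\sigma_i=-1$ if $x_i<0$, and $\sigma_i=1$ otherwise.

A critical point is a *main point* if all $\sigma_i=1$. It is a *side point of index $j$* if $\sigma_j=-1$, all other $\sigma_i=1$, and $t+a_i\in J$ for all $i$. For type (b), these are the critical points in the closed main orthant and in the open side orthants of [1].

We call the problem *exceptional* if
$$a_1=\dots=a_n,\qquad b=0,\qquad l_j=\sum_{i\ne j}l_i\ \text{ for some } j,\tag{3}$$
and, for type (a), $\theta_j=-1$ and $\theta_i=1$ for $i\ne j$.

**Lemma 3.1.** *Every point of local maximum is a main point or a side point. For type (b), if such a point has two zero coordinates, then the problem is exceptional.*

*Proof.* Let $x$ be a point of local maximum of level $t$. For $j\ne k$, move $x_j$ to $x_j-\delta/l_j$ and $x_k$ to $x_k+\delta/l_k$. The point stays in $P$, and the derivative of $f$ with respect to $\delta$ is
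$$h\big(V(\theta_k(x_k+\delta/l_k))-a_k\big)-h\big(V(\theta_j(x_j-\delta/l_j))-a_j\big).\tag{4}$$

Suppose that $\sigma_k=-1$, and that either $\sigma_j=-1$, or $\phi$ is of type (b) and $x_j=0$. For small $\delta>0$, the first argument of $h$ is less than $t$ and the second is greater than $t$. So (4) is positive, which is impossible. This proves the first assertion.

Now let $\phi$ be of type (b) and $x_j=x_k=0$. Then $a_j=a_k=-t$. Unless $l_j=l_k$, expression (4) has the same nonzero sign for all $\delta\ne0$. Hence $l_j=l_k$, and $f$ is constant along our line.

The points of this line near $x$ are then also points of local maximum, so they are critical. Their coordinates $j,k$ give the level $t+V(\delta/l_j)\ne t$, while any third coordinate would give the level $t$. Thus $n=2$, and (3) holds. ∎

On the open interval $\{t:t+a_i\in J\text{ for all }i\}$ define
$$g_j(t)=\sum_{i\ne j}l_iu(t+a_i)-l_ju(t+a_j),\qquad R_j(t)=\sum_{i\ne j}l_i\frac{v(t+a_i)}{v(t+a_j)} .$$
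Side points of index $j$ correspond one to one to solutions of $g_j(t)=b$, and
$$g_j'(t)=v(t+a_j)\big(R_j(t)-l_j\big).\tag{5}$$

**Lemma 3.2.** *Let $x$ be a side point of index $j$ and level $t_0$.*

*(i) If $(t-t_0)(g_j(t)-b)\le0$ near $t_0$, then $x$ is a point of local maximum. If $g_j'(t_0)<0$, the maximum is strict.*

*(ii) If $(t-t_0)(g_j(t)-b)>0$ on a one-sided punctured neighborhood of $t_0$, then $x$ is not a point of local maximum.*

*In particular, at a side point of local maximum,*
$$\sum_{i\ne j}l_iv(t_0+a_i)\le l_jv(t_0+a_j).\tag{6}$$

*Proof.* For $t$ near $t_0$, define $X(t)\in P$ by
$$X_i(t)=u(t+a_i)\quad(i\ne j),\qquad -X_j(t)=u(t+a_j)+\frac{g_j(t)-b}{l_j}.$$
Then $X(t_0)=x$. Also $X_j'=-S/l_j$, where $S(t)=\sum_{i\ne j}l_iv(t+a_i)>0$.

For $y\in P$ near $x$, choose $t$ near $t_0$ with $X_j(t)=y_j$. For $i\ne j$, the function $f_i$ is strictly concave near $x_i$, and $f_i'(X_i(t))=l_ih(t)$. Therefore
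$$f(y)-f(X(t))\le h(t)\sum_{i\ne j}l_i\big(y_i-X_i(t)\big)=0,$$
with equality only for $y=X(t)$. So $x$ is a point of (strict) local maximum exactly when $t_0$ is one for $f\circ X$. Finally,
$$\frac{d}{dt}f(X(t))=S(t)\Big[h(t)-h\big(V(-X_j(t))-a_j\big)\Big].$$
Since $V$ increases on $I$ and $h$ decreases, this derivative has the sign of $g_j(t)-b$ near $t_0$. All the assertions follow. ∎

Exceptional problems can be described at once.

**Lemma 3.3.** *An exceptional problem has a continuum of points of local maximum, and none of them is strict.*

*Proof.* We have $g_j\equiv0=b$, so Lemma 3.2(i) gives a continuum of such points.

Every critical point lies on a line $\mathbb R\sigma$ with $\sum\sigma_il_i=0$. For type (a), take $\sigma=\theta$. For type (b), this follows from $b=0$ if the point is nonzero, and from (3) if it is zero. The line lies in $P$ and consists of critical points, so $f$ is constant on it. ∎

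## 4. Points of Local Maxima in One Orthant

In this section and the next, $\phi$ is admissible. We first compare points with the same signs $\sigma_i$.

**Proposition 4.1.** *There is at most one main point.*

*Proof.* Its level solves $\sum l_iu(t+a_i)=b$, and the left side is strictly increasing. ∎

**Lemma 4.1.** *Suppose that the $a_i$ are not all equal. If $R_j'(t)=0$, then $R_j''(t)>0$.*

*Proof.* Put $p_i=p(t+a_i)$ and $\mu_i=l_iv(t+a_i)/v(t+a_j)>0$. Then $R_j'=\sum_{i\ne j}\mu_i(p_i-p_j)$. By (1),
$$R_j''=\sum_{i\ne j}\mu_i\big[(p_i-p_j)^2+p_i'-p_j'\big]=\sum_{i\ne j}\mu_i\big[G(p_i)-G(p_j)\big]-2p_jR_j' .$$
If $R_j'=0$, then $p_j$ is the mean of the other $p_i$ with weights $\mu_i$. They are not all equal to $p_j$, because $p$ is strictly increasing. Jensen's inequality gives $R_j''>0$. ∎

**Proposition 4.2.** *If two points of local maximum are side points of the same index, then the problem is exceptional.*

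*Proof.* Let the index be $j$ and the levels $t_1<t_2$. By (6), $R_j\le l_j$ at $t_1$ and $t_2$. Since $g_j(t_1)=g_j(t_2)$, Rolle's theorem and (5) give $R_j=l_j$ at an intermediate point. So the maximum of $R_j$ over $[t_1,t_2]$ is attained in the interior.

By Lemma 4.1, all $a_i$ are equal. Then $R_j$ is the constant $\sum_{i\ne j}l_i$, and this constant equals $l_j$. Hence $g_j\equiv0$ and $b=0$. For type (a), the signs $\theta_i=\sigma_i$ are as required. ∎

For type (a), all critical points have the same signs, so no other pair has to be considered.

## 5. Points of Local Maxima in Two Orthants

Let $\phi$ be admissible of type (b). One lemma handles both remaining configurations. It takes the place of the three point problem of [1, Section 8].

Fix $d\ge0$. For $s\ge0$ with $s+d>0$, put
$$\rho_\pm(s)=\frac{u(s+d)\pm u(s)}{v(s+d)} .$$

**Lemma 5.1.** *The function $\rho_+$ is positive and strictly increasing. Moreover, $\rho_-(s)\le\rho_+(s')$ for all $s,s'$, with equality only if $s=s'=0$.*

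*Proof.* Write
$$\rho_+(s)=\Big(1+\frac{u(s)}{u(s+d)}\Big)\frac{u(s+d)}{v(s+d)} .$$
The first factor is nondecreasing because $\ln u$ is concave. The second is strictly increasing by Section 2.

If $d=0$, then $\rho_-=0<\rho_+$. If $d>0$, then
$$\rho_-(s)=\int_0^d\frac{v(s+r)}{v(s+d)}\,dr .$$
For $0<r<d$, the logarithmic derivative of the integrand with respect to $s$ is $p(s+r)-p(s+d)<0$. So $\rho_-$ is strictly decreasing. Since $\rho_-(0)=\rho_+(0)$, the lemma follows. ∎

In the next two proofs, $x$ is a point of local maximum of level $t$, and $y$ is a side point of local maximum of index $k$ and level $t+d$. We write $s_i=t+a_i$ and $\omega_i=l_iv(s_i+d)$. Inequality (6) at $y$ becomes
$$\sum_{i\ne k}\omega_i\le\omega_k.\tag{7}$$

**Proposition 5.1.** *If a main point and a side point are both points of local maximum, then the problem is exceptional.*

*Proof.* Let $x$ be the main point. Since $\sum l_iu(s_i+d)>l^Ty=b=\sum l_iu(s_i)$, we have $d>0$. By (7) and Lemma 5.1,
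$$0=l^T(y-x)=\sum_{i\ne k}\omega_i\rho_-(s_i)-\omega_k\rho_+(s_k)\le\sum_{i\ne k}\omega_i\big(\rho_-(s_i)-\rho_+(s_k)\big)\le0 .$$
Equality forces all $s_i=0$. Thus $x=0$, and Lemma 3.1 applies. ∎

**Proposition 5.2.** *If two side points of different indices are both points of local maximum, then the problem is exceptional.*

*Proof.* Let $x$ have index $j\ne k$. Name the points so that $d\ge0$, and so that $s_j\le s_k$ if $d=0$. If $d>0$, inequality (6) at the two points gives
$$l_kv(s_k)\le l_jv(s_j),\qquad l_jv(s_j+d)\le l_kv(s_k+d).$$
Hence $v(s_j+d)/v(s_j)\le v(s_k+d)/v(s_k)$. Since $p$ is strictly increasing, $s_j\le s_k$ in this case too.

By (7) and Lemma 5.1,
$$\begin{aligned}0=l^T(y-x)&=\sum_{i\ne j,k}\omega_i\rho_-(s_i)+\omega_j\rho_+(s_j)-\omega_k\rho_+(s_k)\\&\le\sum_{i\ne j,k}\omega_i\big(\rho_-(s_i)-\rho_+(s_k)\big)+\omega_j\big(\rho_+(s_j)-\rho_+(s_k)\big)\le0 .\end{aligned}$$
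All $s_i$ are positive, so each term with $i\ne j,k$ in the last line is negative. Equality therefore forces $n=2$, $s_j=s_k$ and $\omega_j=\omega_k$. Thus $a_1=a_2$, $l_1=l_2$ and $b=0$. ∎

## 6. Necessity of the Conditions

Now let $\phi$ be any transfer function with properties $U_2$ and $U_3$. We first determine its shape, and then derive its smoothness together with (1).

### 6.1. Shape of the Transfer Function

Say that a function *alternates* if it takes nonzero values of alternating signs at some four points $z_1<z_2<z_3<z_4$. We will use the following observation.

> **(E)** If $E$ is continuous and even, and $E-\gamma$ alternates for no constant $\gamma$, then $E$ is monotone on $[0,\infty)$.

Indeed, otherwise there are $0<z_1<z_2<z_3$ such that $E(z_2)$ is strictly above, or strictly below, both $E(z_1)$ and $E(z_3)$. Then a suitable $E-\gamma$ alternates at $-z_2,z_1,z_2,z_3$.

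**Lemma 6.1.** *Let $L=\ln\phi'$.*

*(i) For no real $\alpha,\beta,\gamma$ does $L(\alpha x+\beta)-L(x)-\gamma$ alternate.*

*(ii) $L$ is not constant on any interval.*

*Proof.* (i) Alternation survives small changes of the parameters, so we may assume $\alpha\gamma\ne0$. The function in question has the sign of $F'$, where
$$F(x)=\alpha^{-1}\phi(\alpha x+\beta)-e^\gamma\phi(x).$$
If it alternates, then $F$ or $-F$ has a point of local maximum in each of $(z_1,z_2)$ and $(z_3,z_4)$. But $F$ is the restriction of $f$ to a line, with $c=(-e^\gamma,\alpha^{-1})$ and $l=(-\alpha,1)$. These vectors are not parallel, so $U_2$ is contradicted.

(ii) Suppose that $\phi'=\kappa$ near a point $y$. Since $\phi$ is not affine, there is $\mu\ne\kappa$ such that $\phi'-\mu$ takes both signs. Then $\phi(x)-\mu x$ has a local extremum at some $z$.

Consider the plane $\kappa x_1+\kappa x_2+\mu x_3=b$ through $(y,y,z)$. On this plane, near that point, $\sum\phi(x_i)$ equals $\phi(x_3)-\mu x_3$ plus a constant. So this sum or its negative has a segment of points of local maximum, contrary to $U_3$. ∎

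**Lemma 6.2.** *The function $\phi$ is of type (a) or (b). For type (b), $J=(0,\infty)$ and $\ln u$ is concave.*

*Proof.* Suppose that $\phi$ is not of type (a). By Lemma 6.1(ii), $L$ is not monotone. So one of $\pm L$, which we call $V$, has on some interval $[z_1,z_2]$ a minimum smaller than $M=\min(V(z_1),V(z_2))$. Translate a point of minimum to $0$. Choose $\delta>0$ so that $V<M$ on $[-\delta,\delta]\subset(z_1,z_2)$.

If $0<x<y\le\delta$ and $V(x)>\gamma>V(y)$, then $V-\gamma$ alternates at $z_1,0,x,y$. This contradicts Lemma 6.1(i) with $\alpha=0$. So $V$ increases on $[0,\delta]$, and it does so strictly by Lemma 6.1(ii). Likewise, $V$ strictly decreases on $[-\delta,0]$.

For $0<\eta<\delta$, the odd function $x\mapsto V(\eta+x)-V(\eta-x)$ is positive for small $x>0$. It does not alternate, by Lemma 6.1(i) with $\alpha=-1$. So it is nonnegative for all $x>0$. Letting $\eta\to0$ gives $V(x)\ge V(-x)$ for $x>0$. Negative $\eta$ gives the reverse inequality.

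Thus $V$ is even. By (E) and Lemma 6.1, it is strictly increasing on $[0,\infty)$. So $\phi$ is of type (b), and we normalize it as in Section 2.

For $\alpha>1$, observation (E) and Lemma 6.1(i) show that $V(\alpha x)-V(x)$ is monotone on $[0,\infty)$. It vanishes at $0$ and is positive elsewhere, so it is nondecreasing. Hence $\xi\mapsto V(e^\xi)$ has nondecreasing increments and is convex. Being strictly increasing, it is unbounded, and its inverse $\ln u$ is concave. ∎

**Lemma 6.3.** *The function $u$ has a continuous positive derivative $v$ on $J$, and $\ln v$ is convex.*

*Proof.* Fix $a>0$ smaller than the length of $J$. Define
$$y(x)=u(V(x)+a)\quad\text{on}\quad\Omega=\{x\in\mathbb R:V(x)+a\in J\}.$$
For type (b), $\Omega=\mathbb R$ and $y>0$. For type (a), $y(x)>x$, and either $\Omega=\mathbb R$, or $\Omega=(-\infty,x_*)$ with $y\to+\infty$ at $x_*$.

*Claim 1: $A-y$ does not alternate for any affine function $A$.*

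Where $A(x)\in I$, this difference has the sign of $V(A(x))-V(x)-a$. For type (a), the claim is therefore Lemma 6.1(i). For type (b), an alternation point with $A\le0$ can be moved toward a neighboring alternation point, where $A>y$, until $0<A<y$. This keeps the order and the signs, so Lemma 6.1(i) applies again.

*Claim 2: $y$ is convex.*

Suppose that $y$ is neither convex nor concave. Then some polygonal line inscribed in its graph has both a strictly convex and a strictly concave corner. Discard the interior vertices that are not corners. There are then four consecutive vertices whose middle two are corners of opposite kinds.

The line through the middle two has the outer two strictly on opposite sides. A small rotation about the midpoint of the middle edge, in the appropriate direction, produces an alternation. This contradicts Claim 1, so $y$ is convex or concave.

A concave function cannot tend to $+\infty$ at a finite point, and a positive concave function on $\mathbb R$ is constant. Apply this to $y$ for type (b) and to $y(x)-x$ for type (a). It shows that $y$ is affine if it is concave, which proves Claim 2.

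For $\eta>0$, put $v_\eta(s)=(u(s+\eta)-u(s))/\eta>0$. The ratio $v_\eta(s+a)/v_\eta(s)$ is the slope of the chord of $y$ over $[u(s),u(s+\eta)]$. By Claim 2 it is nondecreasing in $s$. As $a$ is arbitrary, $\ln v_\eta$ is convex, and hence so is $v_\eta$.

Since $u$ is monotone, $v_{1/N}$ has a finite limit almost everywhere as $N\to\infty$. Convex functions with finite limits on a dense subset of an open interval converge uniformly on its compact subsets [8, Theorem 10.8]. So $v_{1/N}$ converges locally uniformly on $J$ to a continuous function $v$. Integration gives $u'=v$.

In the limit, $v(\frac{s+s'}2)^2\le v(s)v(s')$. A zero of $v$ would therefore make $u$ constant on an interval. Hence $v>0$, and $\ln v$ is convex. ∎

### 6.2. The Problem with Three Neurons

The results of Section 3 are now available.

**Lemma 6.4.** *Let $s_1<s_0<s_2$ lie in $J$, and let $l_1,l_2>0$. Then*
$$R(t)=\frac{l_1v(s_1+t)+l_2v(s_2+t)}{v(s_0+t)}$$
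*has no point of local maximum on its open interval of definition.*

*Proof.* Suppose it has one. After shifting the $s_i$, we may assume that $R\le R(0)$ on $[-\delta,\delta]$. Consider the normal form (2) with coordinates numbered $0,1,2$, and with
$$a_i=s_i,\qquad \theta_0=-1,\qquad\theta_1=\theta_2=1,\qquad l_0=R(0).$$
The $a_i$ are distinct, so $U_3$ applies. By (5), $g=g_0$ is nonincreasing on $[-\delta,\delta]$.

If $g$ is constant on a subinterval, take $b$ to be that constant. Lemma 3.2(i) then gives infinitely many points of local maximum, a contradiction.

Otherwise $g(-\delta)>g(0)>g(\delta)$. Decrease $l_0$ slightly. These inequalities persist, and now $g'(0)>0$. So for every $b$ near $g(0)$, the function $g-b$ takes the signs $+,-,+,-$ at four successive points. By Sard's theorem we can choose $b$ to be a regular value of $g$. Then $g-b$ has two zeros with negative derivative. Lemma 3.2(i) gives two strict local maxima, again a contradiction. ∎

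**Proposition 6.1.** *A transfer function with properties $U_2$ and $U_3$ is admissible.*

*Proof.* *Step 1: $p$ exists, is continuous and is strictly increasing.*

If $\ln v$ were affine on an interval, then $R$ would be locally constant for $s_i$ chosen in that interval. So $\ln v$ is strictly convex.

Suppose it has one-sided derivatives $p_-<p_+$ at $s_0$. Choose points of differentiability $s_1<s_0<s_2$, so that $p(s_1)<p_-$ and $p(s_2)>p_+$. The logarithmic derivative of the numerator of $R$ at $0$ is a weighted mean of $p(s_1)$ and $p(s_2)$. We can choose $l_1,l_2$ so that this mean lies in $(p_-,p_+)$.

Then $\ln R$ has a positive left derivative and a negative right derivative at $0$, contrary to Lemma 6.4. So the strictly convex function $\ln v$ is differentiable everywhere, and Step 1 follows.

*Step 2: a three point inequality.*

Write $v_i=v(s_i+t)$ and $p_i=p(s_i+t)$. The derivative $R'(t)$ has the sign of $\Theta(t)-l_1/l_2$, where
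$$\Theta(t)=\frac{v_2\,(p_2-p_0)}{v_1\,(p_0-p_1)}>0 .$$
The ratio $l_1/l_2$ is an arbitrary positive number. By Lemma 6.4, $\Theta$ can therefore neither decrease between two points nor be constant on an interval. So $\Theta$ is strictly increasing.

Let $Z$ be the set where $p$ has a finite derivative. It has full measure in $J$. Let $s_1,s_2\in Z$, and let $s_0$ be any point between them. We have $\ln\Theta(t)=\Lambda(t,p(s_0+t))$, where
$$\Lambda(t,z)=\ln\frac{v_2\,(p_2-z)}{v_1\,(z-p_1)} .$$
The function $\Lambda$ is differentiable at $(0,p(s_0))$, with partial derivatives
$$\Lambda_t=p_2-p_1+\frac{p_2'}{p_2-p_0}+\frac{p_1'}{p_0-p_1},\qquad \Lambda_z=-\frac{p_2-p_1}{(p_2-p_0)(p_0-p_1)}<0 .$$
Since $\Theta(t)>\Theta(0)$ for $t>0$, the upper right Dini derivative satisfies $D^+p(s_0)\le\Lambda_t/|\Lambda_z|$. Define $\lambda\in(0,1)$ by $p_0=(1-\lambda)p_1+\lambda p_2$. Using
$$(p_2-p_0)(p_0-p_1)=(1-\lambda)p_1^2+\lambda p_2^2-p_0^2,$$
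we can write this bound as
$$D^+p(s_0)+p_0^2\le(1-\lambda)(p_1'+p_1^2)+\lambda(p_2'+p_2^2).\tag{8}$$
If also $s_0\in Z$, then $\Theta'(0)$ is a positive multiple of the right side of (8) minus the left side.

*Step 3: conclusion.*

By (8), $D^+p$ is bounded above on $(s_1,s_2)$. As $p$ is continuous and increasing, it is locally Lipschitz on $J$.

Define $G(p(s))=p'(s)+p(s)^2$ for $s\in Z$. By (8), $G$ satisfies the convexity inequality on the dense subset $p(Z)$ of the open interval $p(J)$. So it extends to a convex, hence locally Lipschitz, function on $p(J)$. The equation
$$p'=G(p)-p^2$$
holds almost everywhere, and its right side is continuous. Since $p$ is locally Lipschitz, it follows that $p\in C^1$ and that the equation holds everywhere.

If $p'$ vanished at a point, uniqueness for this differential equation would make $p$ constant. So $p'>0$.

If $G$ were affine on an interval, then (8) would be an equality for all triples in the corresponding subinterval of $J$. For such a triple, $\Theta$ would be constant near $0$. So $G$ is strictly convex.

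We have shown that $u\in C^3$ and $u'>0$. Hence $V\in C^3(I)$ and $V'>0$, which gives Condition 1. Conditions 2 and 3 are (1), and Condition 4 follows from Lemma 6.2. ∎

## 7. Main Result

**Theorem 7.1.** *Let $\phi\in C^1(\mathbb R)$ be non-affine with $\phi'>0$. The following are equivalent.*

1. *$\phi$ has property $U_n$ for every $n\ge2$.*
2. *$\phi$ has properties $U_2$ and $U_3$.*
3. *$\phi$ satisfies Conditions 1–4.*

*When they hold, $f$ has at most one point of local maximum on $P$ unless the problem is exceptional in the sense of Section 3. An exceptional problem has a continuum of such points, and none is strict.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Proposition 6.1.

Assume 3, and suppose that $f$ has two points of local maximum. By Lemma 3.1, each is a main point or a side point. Propositions 4.1, 4.2, 5.1 and 5.2 cover all pairs and show that the problem is exceptional. In particular, $c$ is parallel to $l$, which proves 1. The last assertion is Lemma 3.3. ∎

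A nonconstant convex or concave function on $\mathbb R$ is unbounded. So a bounded transfer function with properties $U_2$ and $U_3$ is of type (b), and its graph has a center of symmetry.

The next corollary shows that the non-strict inequality in the necessary test of [1, Corollary 6.1] can be made strict.

**Corollary 7.1.** *Let $\phi$ be admissible, and let the problem be non-exceptional. A side point of index $j$ and level $t_0$ is a point of local maximum if and only if $g_j'(t_0)<0$.*

*Proof.* By Lemma 3.2, it remains to exclude $g_j'(t_0)=0$, that is, $R_j(t_0)=l_j$. If all $a_i$ were equal, this would make the problem exceptional. So Lemma 4.1 applies, and $R_j>l_j$ on a one-sided punctured neighborhood of $t_0$. Now use (5) and Lemma 3.2(ii). ∎

**Corollary 7.2.** *Let $\phi$ be a locally uniform limit of admissible functions. It need not be smooth or strictly increasing. Then $f$ has at most one strict local maximum on every hyperplane.*

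*Proof.* Suppose there are two. Surround them by disjoint closed balls in $P$ such that, on the boundary of each, $f$ is smaller than at the center. Replace $\phi$ by a close admissible function, and $c$ by a close vector not parallel to $l$. Each ball then has an interior point of maximum, contrary to Theorem 7.1. ∎

**Remark 7.1 (comparison with [1]).** Under Assumption 1 of [1], $\phi$ is of type (b), and the function $\psi=(\phi')^{-1}$ used there satisfies $\psi(e^{-s})=u(s)$. Assumptions 2 and 4 say that $p$ and $u/v$ are strictly increasing.

The quotient in Assumption 3 is a negative constant times $\Theta$. By the sentence after (8), that assumption says that $p'+p^2$ is a strictly convex or a strictly concave function of $p$. Concavity is impossible. Indeed, $\phi''(0)=0$ gives $v(0+)=\infty$, so $p$ is unbounded below, while $p'+p^2\ge p^2$. As in Step 3 above, $p\in C^1$ and $p'>0$.

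Thus Assumptions 1–4 of [1] imply admissibility. Assumption 5 says that $u/v$ is concave, and Section 8 shows that it is not necessary.

**Remark 7.2 (strict maxima).** If a bounded real analytic transfer function is not admissible, then two *strict* local maxima occur in dimension two or three. To see this, repeat Section 6 assuming only that strict maxima are unique.

The maxima in Lemma 6.1(i) are strict by analyticity, and part (ii) is automatic. In Lemma 6.4, $\phi$ is of type (b) and $v(0+)=\infty$, so $g'\to+\infty$ as $t\downarrow-s_1$. The analytic function $g$ is therefore not constant on any interval. Non-strict maxima are used nowhere else.

## 8. Examples

Conditions 2 and 3 can often be verified together.

**Proposition 8.1.** *Suppose that Condition 1 holds and that $v(s)=\int_{\mathbb R}e^{-rs}\,d\mu(r)$ on $J$, where $\mu$ is a positive measure with at least three points in its support. Then Conditions 2 and 3 hold.*

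*Proof.* For $k=2,3$, the determinant $H_k=\det(v^{(i+j)})_{i,j=0}^{k-1}$ is the Gram determinant of $1,-r,\dots,(-r)^{k-1}$ for the measure $e^{-rs}d\mu$. So it is positive.

We have $p'=H_2/v^2>0$. Hence $v''/v=p'+p^2$ can be written as $G(p)$ with $G$ smooth. The determinant $H_3$ is the Wronskian of $v$, $vp$ and $vG(p)$, which equals $v^3(p')^3G''(p)$. So $G''>0$. ∎

Replacing $\phi'$ by a nonzero power of itself multiplies $w$ by a positive constant, and so preserves admissibility. For each row below, $\phi'=e^{-\nu V}$ defines an admissible function for every $\nu\ne0$. The parameter $\kappa$ is any number greater than $1$. The instances are given up to the affine changes of Section 2.

| $V(x)$ | $v(s)$ | $x/w(x)$ | Instances of $\phi$ |
|---|---|---|---|
| $\ln\cosh x$ | $(1-e^{-2s})^{-1/2}$ | $x\tanh x$ | $\tanh$, logistic, Gudermannian, $\sinh$ |
| $\ln(1+\lvert x\rvert^\kappa)$ | $\kappa^{-1}e^{s/\kappa}(1-e^{-s})^{1/\kappa-1}$ | $\kappa x^\kappa/(1+x^\kappa)$ | $\arctan$, $\operatorname{arsinh}$, $x/\sqrt{1+x^2}$ |
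| $\lvert x\rvert^\kappa$ | $\kappa^{-1}s^{1/\kappa-1}$ | $\kappa x^\kappa$ | $\operatorname{erf}$ |
| $\ln(1+e^x)$ | $(1-e^{-s})^{-1}$ | not needed, type (a) | softplus $\ln(1+e^x)$ |

Condition 4 is read from the third column. Proposition 8.1 applies because, for $\tau>0$, the power series of $(1-z)^{-\tau}$ has positive coefficients, and $\Gamma(\tau)s^{-\tau}=\int_0^\infty r^{\tau-1}e^{-rs}dr$.

**A bounded analytic function not covered by [1].** Let $\phi'(x)=e^{-x^2-x^4}$. Then
$$u(s)=\Big(\sqrt{s+\tfrac14}-\tfrac12\Big)^{1/2},\qquad \frac uv=4s+1-\sqrt{4s+1}.$$
A Bernstein function is a nonnegative function on $(0,\infty)$ whose derivative is the Laplace transform of a positive measure on $[0,\infty)$. Compositions of Bernstein functions are Bernstein functions [9, Chapter 3], so $u$ is one. Its measure has infinite support, since $v(0+)=\infty$.

Thus Proposition 8.1 applies. Since $u/v$ is increasing, $\phi$ is admissible. But $u/v$ is strictly convex, so Assumption 5 of [1] fails at every point.

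**Limits.** Corollary 7.2 applies to the following functions.

* ReLU is the limit of $N^{-1}\ln(1+e^{Nx})$.
* ELU, with $\phi'=\min(1,e^x)$, is obtained from $\phi'=(1+e^{-Nx})^{-1/N}$.
* Softsign $x/(1+|x|)$ is obtained from the second row with $\nu=2$ and $\kappa\downarrow1$.
* The saturation function $\max(-1,\min(1,x))$ is obtained from the third row with $\nu=1$ and $\kappa\to\infty$.

**Functions for which uniqueness fails.** The Gompertz function $\exp(-e^{-x})$ is bounded and has no center of symmetry, so it is not admissible. Neither is $\tanh x+\delta x$ for any $\delta>0$. For this function $V$ is bounded, which contradicts Condition 4.

## 9. Limits of the Main Result

Theorem 7.1 concerns one transfer function and one linear constraint, and its test uses three neurons. We show that each of these features is needed.

**Proposition 9.1.** *Let $\phi_1,\phi_2$ be odd, admissible and concave on $(0,\infty)$. Suppose that $\phi_1$ is not of the form $A\phi_2(\alpha x)$. Then some function $c_1\phi_1(x_1)+c_2\phi_2(x_2)$ has two points of local maximum on some line, and is not constant between them.*

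*Proof.* Normalize $\phi_i'(0)=1$ and put $V_i=-\ln\phi_i'$. Given $X>0$, choose $\alpha>0$ with $V_2(\alpha X)=V_1(X)$. The even function $E(x)=V_1(x)-V_2(\alpha x)$ vanishes at $0$ and at $X$.

If $E$ vanished on $[0,X]$ for every $X$, then $\alpha$ would not depend on $X$, and $\phi_1$ would have the excluded form. So for some $X$, the function $E$ is not monotone on $[0,\infty)$. By (E), some $E-\gamma$ alternates. This function has the sign of the derivative of $\alpha^{-1}\phi_2(\alpha x)-e^\gamma\phi_1(x)$, and we conclude as in Lemma 6.1(i). ∎

In particular, uniqueness fails when $\tanh$ and $\arctan$ are mixed in one cost function.

**Proposition 9.2.** *(i) Some bounded odd $C^\infty$ transfer function has property $U_2$ but not $U_3$.*

*(ii) There is a bounded odd admissible $C^\infty$ function with the following property. Whenever $2\le m<n$, some $f$ has infinitely many strict local maxima on some plane of codimension $m$ in $\mathbb R^n$.*

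*Proof.* Both parts use one construction. Let $Q$ be smooth on $\mathbb R$ and positive on $(-\infty,0)$, with
$$Q(z)=(1+z)(1+2z)\ \text{ for } z\le-2,\qquad Q(0)=0,\qquad Q'(0)<0 .$$
For $0<s\le\ln\frac32$, put $u(s)=\sqrt{1-e^{-s}}$. On this interval,
$$p=-1-\frac1{2(e^s-1)}\le-2,\qquad p'=Q(p).$$
Continue $p,v,u$ to all $s>0$ by $p'=Q(p)$, $v'=pv$ and $u'=v$.

Then $p$ increases to $0$ exponentially fast, so $v$ decreases to a positive limit. Hence $u$ is concave and maps $(0,\infty)$ onto itself. Put $V=u^{-1}$ and
$$\phi(x)=\int_0^xe^{-V(|y|)}\,dy .$$
This function is odd, bounded and $C^\infty$, and it equals $x-x^3/3$ for $|x|\le1/\sqrt3$. Conditions 1, 2 and 4 hold, with $(u/v)'=1-pu/v>0$. Also $G(z)=Q(z)+z^2$.

(i) Choose $Q$ so that $G$ is not convex on $(-2,0)$. Then Condition 3 fails. In Sections 4 and 5, that condition was used only in Lemma 4.1. For $n=2$ the lemma holds without it, because $R_j'$ never vanishes when $a_1\ne a_2$. So $U_2$ holds, and $U_3$ fails by Theorem 7.1.

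(ii) We choose $Q$ convex. Take a smooth $Q''\ge0$ that equals $4$ for $z\le-2$, vanishes for $z\ge-\frac32$, and satisfies $\int_{-2}^0|z|Q''(z)\,dz=7$. Since $Q(-2)=3$ and $Q'(-2)=-5$, this gives $Q(0)=0$ and $Q'(0)\le-5+\frac{14}3<0$. So $Q$ has the required properties, and $G''\ge2$.

Let $K=[\frac18,\frac17]$. Let $\chi$ be an odd $C^\infty$ function, supported in $K\cup(-K)$, with infinitely many strict local maxima in the interior of $K$. The inequalities
$$\phi'>0,\quad\phi''<0,\quad w''>0,\quad G''>0,\quad (w/x)'<0$$
hold on the compact set $K$ and involve only derivatives of $\phi$ up to order six. So $\tilde\phi=\phi+\delta\chi$ is admissible for small $\delta>0$. Since $5-4\cdot2+3=0$ and $5-4\cdot2^3+3^3=0$, we have
$$5\tilde\phi(r)-4\tilde\phi(2r)+\tilde\phi(3r)=5\delta\chi(r),\qquad r\in K.\tag{9}$$

Put $d=n-m$, and name the coordinates $x_1,x_2,y_1,\dots,y_d,z_1,\dots,z_{m-2}$. Consider
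$$f=5\tilde\phi(x_1)-4\tilde\phi(x_2)+\frac1d\sum_{i=1}^d\tilde\phi(y_i)+\sum_{i=1}^{m-2}\tilde\phi(z_i)$$
on the plane $x_2=2x_1$, $\sum y_i=3dx_1$, $z=0$, which has codimension $m$.

Let $x_1\in K$ and all $y_i>0$. Strict concavity of $\tilde\phi$ on $(0,\infty)$ and (9) give $f\le5\delta\chi(x_1)$, with equality exactly when all $y_i=3x_1$. So each strict local maximum of $\chi$ inside $K$ gives a strict local maximum of $f$ on the plane. ∎

## 10. Conclusion

Among non-affine $C^1$ functions with positive derivative, Conditions 1–4 describe exactly those for which $f$ has at most one point of local maximum over every hyperplane whose normal is not parallel to $c$. Any failure is already visible with two or three neurons. The same conditions give no finite bound on planes of codimension two or more, so bounds there must use further properties of the transfer function. The corresponding classification of non-monotone activation functions is not treated here.
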